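\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\rmd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\crit}{\operatorname{crit}}

\title{Minimax Diffusion Sampling of Heavy-Tailed Targets\\ in Power Divergences of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based diffusion models are increasingly applied to heavy-tailed data, where the events of interest are rare and total variation says little about them. For polynomially decaying targets of Sobolev smoothness $\beta\le2$, Yu and Yu (2026) bounded the total variation sampling error and asked whether their rate is optimal. In this work, we determine the minimax sampling rate over the same class in the power divergence of every order $q>0$, a family that contains the squared Hellinger, Kullback--Leibler and $\chi^2$ losses. The upper and lower bounds match up to constants for every smoothness, dimension and tail parameter. The rate does not depend on $q$ below an explicit order $q_c>2$, carries a logarithmic factor at $q_c$, and is polynomially slower above $q_c$. For $q<q_c$, the same sampler is minimax in total variation and improves the earlier bound by a power of $n$. We also find the exact minimax rate of the score error integrated down to time zero, and we treat exponential tails at all orders but one.
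\end{abstract}

\tableofcontents

\section{Introduction}

Diffusion models generate data by learning the score of a Gaussian perturbation of the target and then running a stochastic differential equation backward in time~\cite{song}. Their statistical theory includes minimax total variation rates for densities bounded below on a compact set~\cite{oko,dou} and for sub-Gaussian densities~\cite{zhang}.

Yu and Yu~\cite{yu} carried this theory over to heavy tails. For a density of Sobolev smoothness $\beta\le2$ bounded by a multiple of $(1+\|x\|)^{-(d+\gamma+1)}$, with $\gamma>0$, their Theorem~4 gives a total variation error of at most
\begin{equation}\label{eq:old}
\operatorname{polylog}(n)\,n^{-\frac{2\beta(\gamma+1)}{4\beta(d+\gamma+1)+d(d+2(\gamma+1))}}
\end{equation}
from $n$ observations. They left the optimality of this rate open.

Even an optimal total variation bound is a weak guarantee for such data, since a sampler with error $\delta$ may entirely miss an event of probability $\delta$. The power divergences $D_q$, defined in~\eqref{eq:Dq}, rule this out when $q>1$. If $P$ is the target law and $G$ the generated law, then H\"older's inequality gives, for all events $E$ simultaneously,
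\begin{equation}\label{eq:rare}
|P(E)-G(E)|\le\sqrt{2D_2\,G(E)},\qquad
P(E)\le\bigl(1+q(q-1)D_q\bigr)^{1/q}\,G(E)^{1-1/q}.
\end{equation}
Larger orders therefore give stronger protection to rare events. However, the sampler of~\cite{yu} has infinite worst-case loss for every $q>1$ (Proposition~\ref{prop:imp}). This leads to two questions:
\begin{center}
\textit{1) How accurately can a diffusion model reproduce a heavy-tailed Sobolev target in $D_q$?}
\end{center}
\begin{center}
\textit{2) Can this accuracy be reached with no loss in total variation?}
\end{center}
Our contributions are the following.
\begin{itemize}
\item We find the minimax rate in $D_q$, up to constants, for all $q>0$, $\beta>0$ and $\gamma>-1$ (Theorems~\ref{thm:main} and~\ref{thm:lowpoly}). Below the critical order $q_c=1+(1+\frac{2\beta}d)(1+\frac d{\gamma+1})$, it equals
\[
\eps_n=n^{-\frac{2\beta(\gamma+1)}{2\beta(d+\gamma+1)+d(d+2(\gamma+1))}}.
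\]
It is $\eps_n(\log n)^{1-1/q_c}$ at $q_c$, and polynomially slower beyond.

\item For $q<q_c$, the same sampler is minimax in total variation. In particular, \eqref{eq:old} is polynomially suboptimal for all parameter values.

\item The usual Gaussian initialization suffices for total variation, for $q<1$, and for $q=1$ when $\gamma>1$ (Theorem~\ref{thm:gauss}). In all other cases it fails for every drift of linear growth. Adding one data-independent Student variable to the initial point repairs this.

\item The minimax score error integrated over $(0,T]$ is of exact order $\eps_n$ (Theorems~\ref{thm:score} and~\ref{thm:lowpoly}). The corresponding bound in \cite[Theorem~2]{yu} diverges as the early stopping time tends to zero.
\end{itemize}
The main new statement is the classification over all orders $q$. The total variation rate is a by-product, included to show that the stronger guarantee costs nothing.

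\subsection{More Related Work}

\textbf{Heavy Tails in Diffusion Models.}
Fassina et al.~\cite{fassina} observe that a Gaussian initial law is unsuitable for heavy-tailed targets in Kullback--Leibler divergence, and they propose a learned heavy-tailed one. The analogous obstruction for Lipschitz flows is in~\cite{jaini}. Heavy-tailed forward noise is studied in~\cite{cherkaoui,hammani}, and the R\'enyi error of discrete samplers in~\cite{wliu}. Liu~\cite{jliu} obtains sharp score estimation rates under moment constraints, at one noise level and from noisy observations. Avoiding early stopping by using a density estimator at low noise goes back at least to~\cite{dou}. To our knowledge, none of these works gives minimax rates in $D_q$ for the present classes.

\medskip\noindent\textbf{Density Estimation Without a Lower Bound.}
Birg\'e~\cite{birge86} showed that Hellinger rates on a compact set change when the density may vanish. Sart~\cite{sart} treats unbounded support under smoothness assumptions on the square root of the density. Goldenshluger and Lepski~\cite{gl} study $L^p$ losses under a tail dominance condition, and our two total variation exponents correspond to their tail and dense zones. The transition at $q_c$ is analogous to the elbow for $L^p$ losses in~\cite{djkp}.

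Our construction borrows estimation by pairwise tests from Le Cam and Birg\'e~\cite{birge06}, a test statistic of the kind used in~\cite{baraud,suresh}, and the adaptive partitions of Birman and Solomjak~\cite{bs}. The upward correction in~\eqref{eq:U} plays the role of add-one smoothing for discrete laws~\cite{kamath}.

\medskip\noindent\textbf{Notation.}
We write $\varphi_t$ for the density of $\mathcal N(0,tI_d)$, $|Q|$ for the volume of a cube $Q$, and $x_+=\max(x,0)$. The power divergence~\cite{cr} of order $q>0$ is
\begin{equation}\label{eq:Dq}
D_q(p\|g)=\int gF_q(p/g),\qquad F_q(u)=\frac{u^q-1-q(u-1)}{q(q-1)}\ge0,
\end{equation}
with the cases $q=1$ and $g=0$ defined by limits. Thus $D_{1/2}=2\int(\sqrt p-\sqrt g)^2$, $D_1=\KL$ and $D_2=\chi^2/2$. For $q>1$, the R\'enyi divergence of order $q$ is at most $qD_q$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, $q$ and the class of targets. The sample size $n$ is always sufficiently large in terms of these.

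\section{Preliminaries}

\subsection{Score-Based Diffusion Models}

We observe i.i.d.\ points $X^{(1)},\dots,X^{(n)}$ with density $p_0$. As in~\cite{yu}, the forward process $X_t$ is Brownian motion started from $p_0$. It has density $p_t=p_0*\varphi_t$ and score $s_t=\nabla\log p_t$. Given an estimate $\hat s$, we run
\begin{equation}\label{eq:sde}
\rmd\hat Y_t=\hat s_{T-t}(\hat Y_t)\,\rmd t+\rmd W_t,\qquad \hat Y_0\sim\pi,
\end{equation}
and write $\hat g$ for the density of $\hat Y_T$ given the data. We consider the Gaussian initialization $\pi=\varphi_T$ and the \emph{Student initialization}
\[
\pi=\nu*\varphi_T,\qquad \nu(x)\propto(1+\|x\|^2)^{-(d+b)/2},\qquad b=\min(1,\gamma+1).
\]
When $\gamma>0$, the law $\nu$ is the standard multivariate Cauchy law.

\subsection{Modeling Setting and Regularity Conditions}

\begin{assumption}[Exponential Tail Decay]\label{asm:exp}
$p_0(x)\le w(x):=C_1e^{-c_1\|x\|^\gamma}$, where $\gamma>0$.
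\end{assumption}
\begin{assumption}[Polynomial Tail Decay]\label{asm:poly}
$p_0(x)\le w(x):=C_2(1+\|x\|^2)^{-(d+\gamma+1)/2}$, where $\gamma>-1$.
\end{assumption}
\begin{assumption}[Sobolev Regularity]\label{asm:sob}
$\int\|\omega\|^{2\beta}|\mathcal F[p_0](\omega)|^2\rmd\omega\le(2\pi)^dL^2$, where $\beta>0$ and $\mathcal F$ is the Fourier transform.
\end{assumption}

These are the conditions of~\cite{yu}, with two extensions. We allow $\gamma\in(-1,0]$, which admits targets without a mean. We also state the Sobolev condition for real $\beta$; for integer $\beta$ it agrees with theirs up to a constant factor in $L$. Let $\mathcal C_{\rm exp}$ and $\mathcal C_{\rm poly}$ be the classes of densities satisfying Assumption~\ref{asm:sob} together with Assumption~\ref{asm:exp} or~\ref{asm:poly}, respectively.

For the negative results we assume that there is a smooth, compactly supported density $p_*$ such that $2p_*$ obeys the tail bound and the Sobolev bound. This holds once $L$ and $C_1$, respectively $C_2$, are large enough.

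Put $\kappa=\frac{\gamma+1}{d+\gamma+1}$ for polynomial tails and $\kappa=1$ for exponential tails. Define
\begin{equation}\label{eq:par}
r=1+\frac{2\beta}d,\qquad q_c=1+\frac r\kappa,\qquad
A=n^{-\frac{(r-2)_+}{r}},\qquad \lambda_0=n^{-\frac{r-1}{r+\kappa}}.
\end{equation}
Up to constants, $A$ is the largest height that a bump of mass $1/n$ can have in the class. The ratio $A/\lambda_0$ is a positive power of $n$.

\subsection{Multiscale Score Estimation}\label{sec:est}

The estimator has three parameters: a working order $q\ge2$ with $q\ne r+1$, and two accuracies $\eps,\delta$. Set
\[
\eta=\frac{q-r-1}{q-1}\neq0,\qquad \lambda=\frac1n\Bigl(\frac n\eps\Bigr)^{1/r}.
\]
Our choices of $\eps$ will ensure $1/n\le\lambda\le A$. The first two steps estimate the intensity $f=np_0$.

\paragraph{Local fit.}
For a cube $Q$ and real functions $u,v$, let
\[
H_Q(u,v)=\int_Q\frac{(u-v)^2}{|u|+|v|},\qquad \frac00:=0.
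\]
Let $\mathcal P$ be the space of polynomials of degree less than $\beta$. Fix a maximal set $\mathcal N_Q\subset\mathcal P$ whose distinct elements satisfy $H_Q\ge1$. It is countable by~\eqref{eq:pack} below. For $P,P'\in\mathcal N_Q$, put $\chi=(P'-P)/(|P|+|P'|)$ and
\begin{gather*}
\Lambda(P,P')=\sum_{i:X^{(i)}\in Q}\chi(X^{(i)})-\frac12\int_Q\chi\,(P+P'),\\
\crit(P)=\sup\{H_Q(P,P'):P'\in\mathcal N_Q,\ \Lambda(P,P')\ge0\}.
\end{gather*}
Let $\hat P$ be the first element, in a fixed enumeration, with $\crit(\hat P)\le\inf\crit+1$. We raise this fit by its pointwise uncertainty:
\begin{equation}\label{eq:U}
U_Q=|\hat P|+B_Q,\qquad
B_Q(x)=\sup\Bigl\{|R(x)|:R\in\mathcal P,\ \int_Q\frac{R^2}{|\hat P|+|R|}\le1\Bigr\}.
\end{equation}

\paragraph{Multiscale correction.}
For $k\in\mathbb Z^d$, let $I_k=k+[0,1)^d$ and $w_k=\sup_{I_k}w$. Put $\bar w=\sum_kw_k\mathbf 1_{I_k}$. If $w_k\le\lambda$, set $g_1=w_k$ on $I_k$. Otherwise let
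\[
y_k=\min(w_k,A),\qquad \lambda^{(k)}=\lambda\,(y_k/\lambda)^{\eta_+}\in[\lambda,y_k],
\]
and cut $I_k$ into $\lceil(n\lambda^{(k)})^{1/d}\rceil^d$ equal cubes, called \emph{cells}. Let $J\ge0$ be the least integer with $\Gamma:=2^{Jd}\ge y_k/\lambda^{(k)}$.

For a cell $Q_0$, let $\mathcal D_j$ be the set of its $2^{jd}$ dyadic subcubes of generation $j$. For $Q\in\mathcal D_j$, put
\[
Z_Q=U_Q\mathbf 1_{Q\cap\{U_Q>2U_{Q_0}\}},\qquad \mu_Q=\int Z_Q,\qquad
\tau_j=2^{-jd(1-\eta)}\Gamma^{-\eta_+}.
\]
On $Q_0$, define
\begin{equation}\label{eq:G}
G=U_{Q_0}+\sum_{j=1}^J\tau_j\sum_{Q\in\mathcal D_j}(1+\mu_Q)Z_Q,\qquad g_1=\min(G/n,w_k).
\end{equation}

\paragraph{Combination with a linear estimator.}
Let $\Theta=\sum_{k:w_k>\lambda_0}w_k^{(r-1)/(2r-1)}$. If $w_k>\lambda_0$, cut $I_k$ into $n_k$ equal cubes, where $n_k$ is $(n/\Theta)^{1/r}w_k^{-1/(2r-1)}$ rounded up to a $d$th power. On each such cube $Q$, put $g_2(x)=\frac1n\sum_i\mathcal K_Q(x,X^{(i)})$, where $\mathcal K_Q$ is the kernel of the $L^2(Q)$ projection onto $\mathcal P$, extended by zero. Set $g_2=0$ elsewhere.

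With $\rho=\eps/(2\eps+2\delta)$, let $g_3(x)$ be the point of $[(1-\rho)g_1(x),(1+\rho)g_1(x)]$ nearest to $g_2(x)$.

\paragraph{Score estimator.}
Let $\hat p_0=g_3/\int g_3$ if $\int g_3\ge1/2$, and $\hat p_0=\bar w/\int\bar w$ otherwise. Finally, set
\[
\hat p_t=\hat p_0*\varphi_t,\qquad \hat s_t=\nabla\log\hat p_t.
\]

\section{Main Results: Convergence Analysis}

We treat polynomial tails first. Section~\ref{sec:sketch} explains the argument, and the appendix contains the full proofs.

\subsection{Polynomial Decay}

The rate in the introduction can be written as $\eps_n=\lambda_0^\kappa=n^{-2\beta/(dq_c)}$. With $\gamma_c=d-1+\frac{d^2}{2\beta}$, define
\[
\eps_{n,q}=\begin{cases}
\eps_n,&q<q_c,\\
\eps_n(\log n)^{1-1/q_c},&q=q_c,\\
\bigl(n^{-2\beta/d}A^{\kappa(q-q_c)}\bigr)^{1/q},&q>q_c,
\end{cases}
\qquad
\delta_n=\begin{cases}
\eps_n,&\gamma<\gamma_c,\\
n^{-\frac\beta{2\beta+d}}(\log n)^{\frac{4\beta+d}{4\beta+2d}},&\gamma=\gamma_c,\\
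n^{-\frac\beta{2\beta+d}},&\gamma>\gamma_c.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $q>0$, $\beta>0$ and $\gamma>-1$. There is a score estimator such that, for all $T\ge n^{4/b}$ and $p_0\in\mathcal C_{\rm poly}$, the sampler~\eqref{eq:sde} with Student initialization satisfies
\[
\E\,D_q(p_0\|\hat g)\lesssim\eps_{n,q},\qquad
\E\,\TV(p_0,\hat g)\lesssim\delta_n+\eps_{n,q}.
\]
If $q<q_c$, this one sampler attains the rate $\eps_n$ at every order in $(0,q]$ and the rate $\delta_n$ in total variation.
\end{theorem}

To compare with~\eqref{eq:old}, put $z=(\gamma_c+1)/(\gamma+1)$. Ignoring logarithms, $\eps_n$, $\delta_n$ and~\eqref{eq:old} have the form $n^{-1/\alpha}$, with $\alpha$ equal to
\[
1+\frac d\beta+z,\qquad 1+\frac d\beta+\max(1,z),\qquad 2+\frac d\beta+z+\frac d{\gamma+1},
\]
respectively. Hence $\eps_n\lesssim\delta_n$, and $\delta_n$ is always polynomially smaller than~\eqref{eq:old}. For example, take $d=1$, $\beta=2$ and $\gamma=1$. The total variation rate improves from $n^{-8/29}$ to $n^{-2/5}$, and the rate in $D_q$ is $n^{-8/17}$ for all $q<17/2$.

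The next two results show when the Gaussian initialization can be kept.

\begin{theorem}\label{thm:gauss}
Use the estimator of Theorem~\ref{thm:main} for order $2$, with $\pi=\varphi_T$ and $T\ge n^{4/b}$. Uniformly over $\mathcal C_{\rm poly}$, we have $\E\,\TV(p_0,\hat g)\lesssim\delta_n$ and $\E\,D_q(p_0\|\hat g)\lesssim\eps_n$ for each $q<1$. If $\gamma>1$, then also $\E\,\KL(p_0\|\hat g)\lesssim\eps_n$.
\end{theorem}

\begin{proposition}\label{prop:imp}
Suppose that $q>1$, or that $q=1$ and $\gamma\le1$. There is $p_0\in\mathcal C_{\rm poly}$ with the following property. If $\pi=\varphi_T$, $0\le t_0<T$, and $\|\hat s_t(x)\|\le K(t)(1+\|x\|)$ for a possibly data-dependent $K\in L^1(t_0,T)$, then the divergence $D_q$ from $p_0$ to the law of $\hat Y_{T-t_0}$ is infinite.
\end{proposition}

The thresholded kernel score of~\cite{yu} is bounded on $[t_0,T]\times\R^d$, so the proposition applies to it. We next bound the cumulative score error with no cutoff at small times.

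\begin{theorem}\label{thm:score}
Uniformly over $\mathcal C_{\rm poly}$ and $T>0$, the estimator of Theorem~\ref{thm:gauss} satisfies
\[
\mathcal R_T(\hat s,p_0):=\int_0^T\E\int\|\hat s_t(x)-s_t(x)\|^2p_t(x)\,\rmd x\,\rmd t\lesssim\eps_n.
\]
\end{theorem}

\subsection{Exponential Decay}

Here $q_c=2+2\beta/d$. In this regime we define
\begin{equation}\label{eq:exprates}
\begin{gathered}
\delta_n=n^{-\frac\beta{2\beta+d}},\qquad
\eps_n=n^{-\frac\beta{\beta+d}}(\log n)^{\frac{d(2\beta+d)}{2\gamma(\beta+d)}},\\
\eps_{n,q}=\begin{cases}\eps_n,&q<q_c,\\
\bigl(n^{-2\beta/d}A^{q-q_c}\bigr)^{1/q}\bigl(\log(e/A)\bigr)^{\frac d\gamma(1-\frac1q)},&q>q_c.\end{cases}
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:exp}
With the rates~\eqref{eq:exprates}, Theorem~\ref{thm:main} for $q\ne q_c$ and Theorems~\ref{thm:gauss} and~\ref{thm:score} hold over $\mathcal C_{\rm exp}$. The Kullback--Leibler bound in Theorem~\ref{thm:gauss} holds for every $\gamma>0$.
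\end{theorem}

Under exponential decay, $\gamma$ therefore has no effect on the total variation rate. It does affect the Kullback--Leibler and $\chi^2$ rates, through a logarithmic factor that cannot be removed.

\section{Main Results: Minimax Lower Bounds}

The infima below range over all data-dependent densities $\hat g$ and all score estimators $\hat s$.

\subsection{Minimax Lower Bound under Polynomial Tails}

\begin{theorem}\label{thm:lowpoly}
For all $q>0$ and $T\ge1$, with suprema over $p_0\in\mathcal C_{\rm poly}$,
\[
\inf_{\hat g}\sup_{p_0}\E D_q(p_0\|\hat g)\gtrsim\eps_{n,q},\qquad
\inf_{\hat g}\sup_{p_0}\E\TV(p_0,\hat g)\gtrsim\delta_n,\qquad
\inf_{\hat s}\sup_{p_0}\mathcal R_T(\hat s,p_0)\gtrsim\eps_n.
\]
\end{theorem}

\subsection{Minimax Lower Bound under Exponential Tails}

\begin{theorem}\label{thm:lowexp}
For $q\neq q_c$, the same three bounds hold over $\mathcal C_{\rm exp}$ with the rates~\eqref{eq:exprates}.
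\end{theorem}

\subsection{Construction of Least Favorable Distributions}

We hide bumps of mass $1/n$ among many possible locations. Fix a smooth density $\psi$ with compact support in $(0,1)^d$, invariant under $x_1\mapsto1-x_1$. Let $\psi_Q$ be the density obtained by rescaling $\psi$ to a cube $Q$.

Take $M\le n/2$ \emph{blocks}. Block $i$ consists of $K_i\ge2$ cubes $Q_{i,1},\dots,Q_{i,K_i}$, each of volume $1/(nz_i)$, and we call $z_i$ its height. All cubes are disjoint and lie at distance at least $1$ from the support of $p_*$. For $\theta\in\prod_i\{1,\dots,K_i\}$, set
\[
p^\theta=\Bigl(1-\frac Mn\Bigr)p_*+\frac1n\sum_{i=1}^M\psi_{Q_{i,\theta_i}}.
\]

\begin{lemma}\label{lem:spike}
There is $c_*>0$ with the following property. Suppose that
\begin{equation}\label{eq:adm}
z_i\|\psi\|_\infty\le w\ \text{ on block $i$ for all }i,\qquad \sum_i(nz_i)^r\le c_*n^2.
\end{equation}
Then every $p^\theta$ belongs to the class, and every estimator satisfies
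\[
\max_\theta\E_\theta D_q(p^\theta\|\hat g)\gtrsim\frac1n\sum_iK_i^{1-1/\max(q,1)},\qquad
\max_\theta\E_\theta\TV(p^\theta,\hat g)\gtrsim\frac Mn.
\]
\end{lemma}

For $q<q_c$, the hardest family has many low bumps far in the tail, each with two possible locations. For $q>q_c$, it has fewer bumps of height about $A$, each with many possible locations. For polynomial tails and $q=q_c$, all intermediate heights are equally hard, and mixing them produces the logarithm.

\section{Proof Sketch}\label{sec:sketch}

\textbf{Local error (Lemma~\ref{lem:fit}).}
The loss divides by the estimate, so errors must be small wherever the target is small. For a projection estimator of high degree, the noise at a point depends on the mass of the whole cell. We therefore fit polynomials in the discrepancy $H_Q$. The set of perturbations in~\eqref{eq:U} is convex and finite-dimensional, so its entire upper envelope costs only a constant in $H_Q$.

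\medskip\noindent\textbf{Narrow bumps (Lemma~\ref{lem:cell}).}
For large $q$, a bump much narrower than a cell can dominate the loss. The sum in~\eqref{eq:G} reserves a little mass for such bumps at every finer scale. In the analysis, we refine a cell until the polynomial approximation error has mass $O(1/n)$ on each piece. A Gagliardo--Nirenberg inequality then controls the remainder.

\medskip\noindent\textbf{The critical order.}
Summing over cells bounds the risk by $n(n\lambda)^{-r}$ plus the total reserved mass. For $\eta>0$, the reserved density is about $\lambda^{1-\eta}w^\eta$ on $\{\lambda<w<A\}$. Under polynomial decay, $w^\eta$ is integrable exactly when $\eta>1-\kappa$, that is, when $q>q_c$.

\medskip\noindent\textbf{Initialization error.}
The Student initialization dominates a constant multiple of $\hat p_T$, and the reverse dynamics preserve this domination. Hence $\hat g\gtrsim\hat p_0$ pointwise. This turns a small initialization error in total variation into a small error in $D_q$.

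\section{Discussion}

We have determined the sampling rate for polynomially decaying Sobolev targets in every power divergence of positive order. Gaussian forward noise is enough to attain these rates, provided that the initial law of the reverse process has heavy tails.

Some questions remain. Our score is the exact score of a density estimate, and its construction uses $\beta$ and the envelope $w$. We do not address adaptation, computational cost, time discretization, or scores learned by neural networks. For exponential tails, we do not determine the exact rate at the single order $q=q_c$.

\appendix
\section{Appendix}

\paragraph{Additional Notation.}
Let $\Pi_Q$ be the $L^2(Q)$ projection onto $\mathcal P$. With $f=np_0$, put $u_Q=f-\Pi_Qf$ on $Q$ and $e_Q=\int_Q|u_Q|$. For integer $\beta$, let $|f|_Q^2=\sum_{|\alpha|=\beta}\int_Q|\partial^\alpha f|^2$. For other $\beta$, let
\[
|f|_Q^2=\sum_{|\alpha|=\lfloor\beta\rfloor}\iint_{Q\times Q}
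\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|^2}{\|x-y\|^{d+2(\beta-\lfloor\beta\rfloor)}}\,\rmd x\,\rmd y.
\]
This quantity is superadditive over disjoint cubes. On $\R^d$ it is equivalent to the integral in Assumption~\ref{asm:sob}, so $|f|_{\R^d}\lesssim n$. Write $S_Q=|Q|^r|f|_Q^2$.

For $0<y\le1$, let $V(y)=y^{\kappa-1}$ for polynomial tails and $V(y)=(\log(e/y))^{d/\gamma}$ for exponential tails. Then $\#\{k:w_k>y\}\lesssim V(y)$. In both regimes,
\begin{equation}\label{eq:super}
\eps_{n,q}^{\,q}=n^{1-r}A^{q-r-1}V(A)^{q-1}\qquad\text{for }q>q_c.
\end{equation}

\subsection{Auxiliary Lemmas for the Upper Bounds}

We use three elementary properties of $H_Q$:
\begin{equation}\label{eq:H}
\begin{gathered}
H_Q(u,v)\le\int_Q|u-v|,\qquad \int_{Q\cap\{|u|>2|v|\}}|u|\le6H_Q(u,v),\\
H_Q(u,v)\le8H_Q(u,u')+8H_Q(u',v).
\end{gathered}
\end{equation}
The first two hold pointwise. The third holds because the integrand of $H_Q(u,v)$ is within a factor $2$ of $(\operatorname{sgn}(u)\sqrt{|u|}-\operatorname{sgn}(v)\sqrt{|v|})^2$.

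For the working order $q\ge2$ and functions $p\ge0$, $g>0$, define
\[
\Delta(p,g)=\int\Bigl(\frac{(p-g)^2}g+\frac{|p-g|^q}{g^{q-1}}\Bigr).
\]
Let $\Delta_Q$ be the same integral over $Q$. For $0<q'\le q$ we have $F_{q'}(u)\lesssim(u-1)^2+|u-1|^q$, and hence $D_{q'}\lesssim\Delta$. If $g'\gtrsim g$, then $|g-g'|\lesssim g'$, so the triangle inequality gives
\begin{equation}\label{eq:stab}
\Delta(p,g')\lesssim\Delta(p,g)+\int\frac{(g-g')^2}{g'}\lesssim\Delta(p,g)+\|g-g'\|_1.
\end{equation}

\begin{lemma}[Polynomial approximation]\label{lem:app}
For every cube $Q$, with norms taken on $Q$:
\begin{enumerate}
\item[(a)] $\|\Pi_Qf\|_\infty\lesssim|Q|^{-1}\int_Qf$;
\item[(b)] $e_Q^2\le|Q|\,\|u_Q\|_2^2\lesssim S_Q$;
\item[(c)] $\|u_Q\|_{r+1}^{r+1}\lesssim e_Q^{r-1}|f|_Q^2$;
\item[(d)] if $r>2$, then $\|u_Q\|_\infty^r\lesssim e_Q^{r-2}|f|_Q^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
All four statements are invariant under dilation, so let $Q$ be the unit cube and $u=u_Q$. Part (a) holds because $\mathcal K_Q$ is bounded. The Bramble--Hilbert lemma, valid for real $\beta$~\cite{ds}, gives $\|u\|_{H^\beta(Q)}\lesssim|f|_Q$. This proves (b).

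Extend $u$ to $\R^d$ by an operator bounded on both $L^2$ and $H^\beta$ (\cite[Chapter~VI]{stein} and interpolation). The Gagliardo--Nirenberg inequality (see~\cite{bcd}) states that $\|u\|_s\lesssim\|u\|_2^{1-\vartheta}\|u\|_{H^\beta}^\vartheta$ whenever $2\le s\le\infty$ and $\vartheta=\frac d\beta(\frac12-\frac1s)<1$.

For $s=r+1$, it gives $\|u\|_{r+1}^{2(r+1)}\lesssim\|u\|_2^{2r}|f|_Q^2$. H\"older's inequality gives $\|u\|_2^{2r}\le e_Q^{r-1}\|u\|_{r+1}^{r+1}$, and (c) follows. For $s=\infty$ and $r>2$, it gives $\|u\|_\infty^{2(r-1)}\lesssim\|u\|_2^{2(r-2)}|f|_Q^2$. Now (d) follows from $\|u\|_2^2\le e_Q\|u\|_\infty$.
\end{proof}

\begin{lemma}[Local fit]\label{lem:fit}
For every cube $Q$ there is a random variable $\xi_Q\ge1$, with $\E\xi_Q^s\le C_s(1+e_Q)^s$ for all $s\ge1$, such that on $Q$
\[
U_Q\ge1/|Q|,\qquad H_Q(f,U_Q)\lesssim\xi_Q,\qquad f\le2\xi_QU_Q+|u_Q|.
\]
\end{lemma}

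\begin{proof}
Write $H=H_Q$ and $m=\dim\mathcal P$. All integrals are over $Q$.

\textbf{Step 1: Counting net points.}
For $P\in\mathcal P$, let $\Phi_P(R)=\int R^2/(|P|+|R|)$. Then
\[
\tfrac12\Phi_P(R)\le H(P,P+R)\le2\Phi_P(R).
\]
The function $\Phi_P$ is even and convex, vanishes at $0$, and tends to infinity along every ray. Thus $\{\Phi_P\le1\}$ is the unit ball of a norm $\|\cdot\|_P$ on $\mathcal P$. By convexity,
\begin{equation}\label{eq:gauge}
\min(1,\Phi_P(R))\le\|R\|_P\le\max(1,\Phi_P(R)).
\end{equation}
Let $z\ge1$, and let $P'\neq P''$ be net points with $H(P,P')\le z$ and $H(P,P'')\le z$. By~\eqref{eq:gauge}, both lie within distance $2z$ of $P$ in $\|\cdot\|_P$.

Put $R=P''-P'$, $\Phi=\Phi_P(R)$ and $E=\{|P|>2|P'|\}$. By~\eqref{eq:H}, $\int_E|P|\le6z$. Cauchy--Schwarz gives $(\int_E|R|)^2\le\Phi\,(6z+\int_E|R|)$, so $\int_E|R|\le\Phi+\sqrt{6z\Phi}$. Splitting $\Phi_{P'}(R)$ over $E$ and its complement yields
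\[
1\le H(P',P'')\le2\Phi_{P'}(R)\le4\Phi+2\int_E|R|\le6\Phi+2\sqrt{6z\Phi}.
\]
Hence $\|P''-P'\|_P\gtrsim1/z$. Comparing volumes in $(\mathcal P,\|\cdot\|_P)$, we obtain
\begin{equation}\label{eq:pack}
\#\{P'\in\mathcal N_Q:H(P,P')\le z\}\lesssim z^{2m}.
\end{equation}

\textbf{Step 2: Testing.}
By maximality, there is $P^*\in\mathcal N_Q$ with $H(P^*,\Pi_Qf)<1$. Then $x:=H(f,P^*)\le8(1+e_Q)$. Take $P'\in\mathcal N_Q$ with $y:=H(P^*,P')\ge64x$, and let $\chi$ be the function in $\Lambda(P^*,P')$. We have $|\chi|\le1$ and $\int\chi^2|P^*|\le y$. So \eqref{eq:H} gives
\[
\int\chi^2(f+|P^*|)\le3y+6x\le4y.
\]
By Cauchy--Schwarz,
\[
\E\Lambda(P^*,P')=\int\chi(f-P^*)-\frac y2\le\sqrt{4xy}-\frac y2\le-\frac y4.
\]
The variance is at most $\int\chi^2f\le4y$. Bernstein's inequality therefore gives $\mathbb P(\Lambda(P^*,P')\ge0)\le e^{-cy}$. A union bound using~\eqref{eq:pack} shows that
\[
\mathbb P(\crit(P^*)>z)\lesssim e^{-cz/2}\qquad\text{for }z\ge512(1+e_Q).
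\]
Since $\Lambda$ is antisymmetric, $H(\hat P,P^*)\le\max\{\crit(\hat P),\crit(P^*)\}\le\crit(P^*)+1$. By~\eqref{eq:H}, the variable $\xi_Q:=1+e_Q+H(\Pi_Qf,\hat P)$ has the stated moments, and $H(f,\hat P)\le8\xi_Q$.

\textbf{Step 3: The envelope.}
The constant $R=1/|Q|$ has $\Phi_{\hat P}(R)\le1$, so $U_Q\ge1/|Q|$. By~\eqref{eq:gauge}, $\|\Pi_Qf-\hat P\|_{\hat P}\le2\xi_Q$. Thus $|\Pi_Qf-\hat P|\le2\xi_QB_Q$, which gives $f\le2\xi_QU_Q+|u_Q|$.

Choose $R_1,\dots,R_m$ in the unit ball of $\|\cdot\|_{\hat P}$ with maximal absolute determinant (an Auerbach basis). By Cramer's rule, every element of the ball has coefficients in $[-1,1]$ in this basis. Hence $B_Q\le\sum_i|R_i|$. Since $t\mapsto t^2/(|\hat P|+t)$ is increasing,
\[
H(|\hat P|,U_Q)\le\int\frac{(\sum_i|R_i|)^2}{|\hat P|+\sum_i|R_i|}\le m\sum_i\Phi_{\hat P}(R_i)\le m^2.
\]
Finally, $H(f,|\hat P|)\le H(f,\hat P)$ because $f\ge0$. So \eqref{eq:H} gives $H(f,U_Q)\lesssim\xi_Q$.
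\end{proof}

\begin{lemma}[Risk on one cell]\label{lem:cell}
If $1/n\le\lambda\le A$, then every cell $Q_0$ satisfies
\[
\E\Delta_{Q_0}(f,G)\lesssim1+S_{Q_0}\Gamma^{(q-r-1)_+}.
\]
\end{lemma}

\begin{proof}
Write $v=|Q_0|$, $S=S_{Q_0}$, $U=U_{Q_0}$ and $\Gamma_*=\Gamma^{(q-r-1)_+}$. Since $\eta\neq0$ and $(1-\eta)(q-1)=r$, the weights satisfy
\begin{equation}\label{eq:tau}
\sum_{j=1}^J2^{jd}\tau_j\lesssim1,\qquad \tau_j^{1-q}=2^{jdr}\Gamma_*.
\end{equation}
Splitting according to whether $f\le2G$, we have
\begin{equation}\label{eq:split}
\Delta_{Q_0}(f,G)\lesssim H_{Q_0}(f,G)+\int_{Q_0\cap\{f>2G\}}\frac{f^q}{G^{q-1}}.
\end{equation}
Put $a_Q=H_Q(f,U)$. By Lemmas~\ref{lem:app}(b) and~\ref{lem:fit}, every family of disjoint subcubes satisfies
\begin{equation}\label{eq:a}
\E\sum_Qa_Q^2\le\E a_{Q_0}^2\lesssim\E\xi_{Q_0}^2\lesssim1+S.
\end{equation}

\textbf{Step 1: The added mass.}
By~\eqref{eq:H}, $\mu_Q\le6H_Q(U_Q,U)\lesssim\xi_Q+a_Q$. Also $\E\xi_Q^2\lesssim1+S_Q$ and $\sum_{Q\in\mathcal D_j}S_Q\le S$. With~\eqref{eq:a}, this gives
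\[
\E\sum_{Q\in\mathcal D_j}(1+\mu_Q)\mu_Q\lesssim2^{jd}+S.
\]
By~\eqref{eq:tau}, $\E\int_{Q_0}(G-U)\lesssim1+S$. Hence $\E H_{Q_0}(f,G)\lesssim1+S$ by~\eqref{eq:H} and Lemma~\ref{lem:fit}.

\textbf{Step 2: A deterministic partition.}
Let $Q_0\subset I_k$. We claim that, for a constant $C_0\ge1$,
\begin{equation}\label{eq:stop}
e_Q\le C_0\ \text{ for }Q\in\mathcal D_J,\qquad
v\|u_Q\|_\infty\lesssim\Gamma\ \text{ for subcubes $Q$ with }e_Q\le C_0.
\end{equation}
Note that $vny_k\le\Gamma$, so cubes in $\mathcal D_J$ have volume at most $1/(ny_k)$. If $r\le2$ or $y_k=w_k$, then $f\lesssim ny_k$ on $I_k$, and both claims follow from Lemma~\ref{lem:app}(a). Otherwise $r>2$ and $ny_k=nA=n^{2/r}$. The claims then follow from parts (b) and (d), since $|f|_Q\lesssim n$.

Let $\mathcal O$ consist of the maximal cubes in $\bigcup_{j=0}^J\mathcal D_j$ with $e_Q\le C_0$. By~\eqref{eq:stop}, these cubes partition $Q_0$. Write $j(Q)$ for the generation of $Q$, and let $\mathcal A$ be the set of strict ancestors of members of $\mathcal O$. Each $Q\in\mathcal A$ has $e_Q>1$, so Lemma~\ref{lem:app}(b) gives $2^{j(Q)dr}\lesssim v^r|f|_Q^2$.

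The minimal members of $\mathcal A$ are disjoint, so the sum of $2^{j(Q)dr}$ over them is $\lesssim S$. Every member of $\mathcal A$ contains a minimal one, and the sum along a chain of ancestors is geometric. The sum over all of $\mathcal A$ is therefore also $\lesssim S$. As each cube has $2^d$ children,
\begin{equation}\label{eq:tree}
\sum_{Q\in\mathcal O,\ j(Q)\ge1}2^{j(Q)dr}\lesssim S,\qquad \#\mathcal O\lesssim1+S.
\end{equation}
For $Q\in\mathcal O$, each moment of $\xi_Q$ is bounded by a constant.

\textbf{Step 3: The set where $G$ is too small.}
For $Q\in\mathcal O$, split $Q\cap\{f>2G\}$ into three parts.

(i) Where $f>4\xi_QU_Q$, Lemma~\ref{lem:fit} gives $f\le2|u_Q|$. As $G\ge1/v$, the contribution to the last integral in~\eqref{eq:split} is $\lesssim v^{q-1}\int_Q|u_Q|^q$. The function $y=v|u_Q|$ satisfies $y^q\lesssim y^2+\Gamma_*y^{r+1}$. This is immediate for $2\le q<r+1$, and follows from~\eqref{eq:stop} for $q>r+1$. By Lemma~\ref{lem:app}(b) and (c), the contribution is $\lesssim\Gamma_*v^r|f|_Q^2$. The sum over $\mathcal O$ is $\lesssim\Gamma_*S$.

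(ii) Where $f\le4\xi_QU_Q$ and $U_Q\le2U$, we have $f/G\le8\xi_Q$. Moreover $\int_{Q\cap\{f>2U\}}f\le6a_Q$ by~\eqref{eq:H}. The contribution is thus $\lesssim\xi_Q^{q-1}a_Q\le\xi_Q^{2(q-1)}+a_Q^2$. By~\eqref{eq:a} and~\eqref{eq:tree}, the expected sum is $\lesssim1+S$.

(iii) Where $f\le4\xi_QU_Q$ and $U_Q>2U$, we have $j=j(Q)\ge1$ and $G\ge\tau_j(1+\mu_Q)U_Q$. The contribution is
\[
\lesssim\xi_Q^q\,\tau_j^{1-q}\frac{\mu_Q}{(1+\mu_Q)^{q-1}}\le\xi_Q^q\,2^{jdr}\Gamma_*.
\]
By~\eqref{eq:tree}, the expected sum is $\lesssim\Gamma_*S$. Inserting these bounds into~\eqref{eq:split} completes the proof.
\end{proof}

\subsection{Proof of Section 3}

The proofs of Theorems~\ref{thm:main}, \ref{thm:gauss} and~\ref{thm:score} cover both tail regimes, and so also prove Theorem~\ref{thm:exp}.

\subsubsection{Proof of Theorem~\ref{thm:main}}

If $q<q_c$, replace $q$ by any number in $[\max(q,2),q_c)$ other than $r+1$. This leaves $\eps_{n,q}$ unchanged, and $\Delta$ dominates all lower orders. In the remaining cases we already have $q>r+1$.

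Run the construction of Section~\ref{sec:est} with $\eps=\eps_{n,q}$ and $\delta=\delta_n$. Since $n^{1-r}=\lambda_0^{\kappa q_c}$ and $A\ge\lambda_0$, we have $1/n\le\lambda_0^\kappa\le\eps\le1$. Hence $1/n\le\lambda\le\lambda_0\le A$.

\medskip\noindent\textbf{Step 1: The risk of $g_1$.}
Suppose $w_k>\lambda$. Then $I_k$ contains $\asymp n\lambda^{(k)}$ cells, and $\Gamma\asymp y_k/\lambda^{(k)}$. Summing Lemma~\ref{lem:cell} and dividing by $n$ gives
\begin{align*}
\E\Delta_{I_k}(p_0,G/n)
&\lesssim\lambda^{(k)}+n(n\lambda^{(k)})^{-r}\bigl(y_k/\lambda^{(k)}\bigr)^{(q-r-1)_+}|p_0|_{I_k}^2\\
&=\lambda^{(k)}+\eps\,|p_0|_{I_k}^2.
\end{align*}
The equality uses $r\eta_+=(1-\eta_+)(q-r-1)_+$ and $n(n\lambda)^{-r}=\eps$. The integrand of $\Delta(p,g)$ increases in $g$ for $g\ge p$, so truncation at $w_k$ cannot increase it. If $w_k\le\lambda$, then $\Delta_{I_k}(p_0,g_1)\le2w_k$. Therefore
\[
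\E\Delta(p_0,g_1)\lesssim\eps+\Psi,\qquad
\Psi=\sum_{w_k>\lambda}\lambda^{(k)}+\sum_{w_k\le\lambda}w_k.
\]
Group the indices by the dyadic size of $w_k$. The second sum is $\lesssim\lambda V(\lambda)$. The same bound holds for the first sum when $\eta<0$. When $\eta>0$, the first sum is $\lesssim\lambda^{1-\eta}\sum_yy^\eta V(y)$, where $y$ runs over the numbers $2^{-i}A$ in $[\lambda,A]$. Now distinguish three cases.
\begin{itemize}
\item If $q<q_c$, then $\eta<1-\kappa$, so $\Psi\lesssim\lambda V(\lambda)$. For polynomial tails, $\lambda=\lambda_0$. For exponential tails, $\lambda=\lambda_0(\log n)^{-d/(\gamma(r+1))}$. In both regimes,
\begin{equation}\label{eq:bal}
\lambda V(\lambda)\asymp\eps_n=n(n\lambda)^{-r}.
\end{equation}
\item If $q=q_c$ and the tails are polynomial, then $\eta=1-\kappa$ and $\lambda^\kappa=\eps_n(\log n)^{-1/q_c}$. Hence $\Psi\lesssim\lambda^\kappa\log n=\eps$.
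\item If $q>q_c$, then $\eta>1-\kappa$ and $\Psi\lesssim\lambda^{1-\eta}A^\eta V(A)$. By~\eqref{eq:super}, $\Psi^{q-1}\lesssim\lambda^rA^{q-r-1}V(A)^{q-1}=\eps^{q-1}$.
\end{itemize}
Thus $\E\Delta(p_0,g_1)\lesssim\eps$. By construction, we also have $\min(\lambda,\bar w)\le g_1\le\bar w$.

\medskip\noindent\textbf{Step 2: The risk of $g_2$.}
For exponential tails or $\gamma>\gamma_c$, we have $\Theta\asymp1$. For polynomial tails, $\Theta\asymp\log n$ if $\gamma=\gamma_c$, and $\Theta\asymp\lambda_0^{\frac{r-1}{2r-1}+\kappa-1}$ if $\gamma<\gamma_c$. In each case,
\begin{equation}\label{eq:Theta}
\Theta^{\frac{2r-1}{2r}}n^{-\frac{r-1}{2r}}\asymp\delta_n.
\end{equation}
In particular $\Theta\lesssim n$, so the rounding in $n_k$ costs only a constant factor.

Suppose $w_k>\lambda_0$. By Lemma~\ref{lem:app}(b), the $L^1(I_k)$ bias of $g_2$ is $\lesssim n_k^{(1-r)/2}|p_0|_{I_k}$. Since $|\mathcal K_Q|\lesssim1/|Q|$, its pointwise variance is $\lesssim w_kn_k/n$. By Cauchy--Schwarz,
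\[
\E\|g_2-p_0\|_1\lesssim\Bigl(\sum_{w_k>\lambda_0}n_k^{1-r}\Bigr)^{1/2}+\sum_{w_k>\lambda_0}\Bigl(\frac{w_kn_k}n\Bigr)^{1/2}+\lambda_0V(\lambda_0).
\]
The first two terms have the order of the left side of~\eqref{eq:Theta}, and the last is $\lesssim\delta_n$. So $\E\|g_2-p_0\|_1\lesssim\delta$.

\medskip\noindent\textbf{Step 3: Clipping and normalizing.}
Projection onto an interval is $1$-Lipschitz, and $(x-y)_+\le x^2/(4y)$ for $y>0$. Hence
\[
|g_3-p_0|\le|g_2-p_0|+(|p_0-g_1|-\rho g_1)_+\le|g_2-p_0|+\frac{(p_0-g_1)^2}{4\rho g_1}.
\]
This gives $\E\|g_3-p_0\|_1\lesssim\delta+\eps/\rho\lesssim\delta+\eps$. Next, $|g_3-g_1|\le\min(\rho g_1,|g_2-p_0|)+|p_0-g_1|$, so
\[
\frac{(g_3-g_1)^2}{g_1}\le2\rho|g_2-p_0|+\frac{2(p_0-g_1)^2}{g_1}.
\]
Since $g_3\ge g_1/2$ and $\rho\delta\le\eps$, inequality~\eqref{eq:stab} gives $\E\Delta(p_0,g_3)\lesssim\eps$.

Let $z=\int g_3\le\frac32\int\bar w\lesssim1$. Then $|z-1|\le\|g_3-p_0\|_1$ and, by Cauchy--Schwarz, $(z-1)^2\le z\Delta(p_0,g_3)$. If $z\ge1/2$, then $\hat p_0\gtrsim g_3$, $\|\hat p_0-g_3\|_1=|z-1|$ and $\int(g_3-\hat p_0)^2/\hat p_0=(z-1)^2$, so \eqref{eq:stab} applies. If $z<1/2$, both losses of $g_3$ are at least $1/2$, while those of $\bar w/\int\bar w$ are bounded. We conclude that
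\begin{equation}\label{eq:dens}
\E\Delta(p_0,\hat p_0)\lesssim\eps,\qquad
\E\|\hat p_0-p_0\|_1\lesssim\delta+\eps,\qquad
\lambda\bar w\lesssim\hat p_0\lesssim\bar w\lesssim\nu.
\end{equation}

\noindent\textbf{Step 4: The reverse diffusion.}
Fix the data and $y\in\R^d$, and let $B$ be a standard Brownian motion. The process $\hat p_{T-t}(y+B_t)/\hat p_T(y)$ is a bounded positive martingale on $[0,T]$ with mean one. Change measure by its terminal value. By Girsanov's theorem, $y+B_t$ then solves~\eqref{eq:sde} on $[0,T)$, and it is continuous up to $T$. The drift is smooth on $[0,T)\times\R^d$, so this is the unique solution started at $y$. Its terminal density is $\hat p_0(x)\varphi_T(x-y)/\hat p_T(y)$. Therefore
\begin{equation}\label{eq:out}
\hat g(x)=\hat p_0(x)\int\varphi_T(x-y)\frac{\pi(y)}{\hat p_T(y)}\,\rmd y.
\end{equation}
This Markov kernel maps $\hat p_T$ to $\hat p_0$, so $\TV(\hat g,\hat p_0)\le\TV(\pi,\hat p_T)$. Any density $g\lesssim\nu$ satisfies
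\[
\TV(g*\varphi_T,\varphi_T)\le\int\min\bigl(1,\|x\|/\sqrt T\bigr)g(x)\,\rmd x
\lesssim T^{-b/4}\int\|x\|^{b/2}\nu(x)\,\rmd x\lesssim\frac1n.
\]
Applying this to $\hat p_0$ and to $\nu$, we find that for either initialization
\begin{equation}\label{eq:init}
\|\hat g-\hat p_0\|_1\lesssim1/n.
\end{equation}
For the Student initialization, \eqref{eq:dens} gives $\pi\gtrsim\hat p_T$, so $\hat g\gtrsim\hat p_0$ by~\eqref{eq:out}. The theorem now follows from \eqref{eq:stab}, \eqref{eq:dens} and~\eqref{eq:init}. \qed

\subsubsection{Proof of Theorem~\ref{thm:gauss}}

The total variation bound follows from~\eqref{eq:dens} and~\eqref{eq:init}. For $q<1$, we have $F_q(u)\asymp(u-1)^2/(u+1)$. Hence, by~\eqref{eq:H},
\[
D_q(p_0\|\hat g)\asymp H_{\R^d}(p_0,\hat g)\lesssim\Delta(p_0,\hat p_0)+1/n.
\]
For $q=1$, compare the joint densities $p_0(x)\varphi_T(x-y)$ and $\varphi_T(y)\hat p_0(x)\varphi_T(x-y)/\hat p_T(y)$. Their $x$-marginals are $p_0$ and $\hat g$, so data processing gives
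\[
\KL(p_0\|\hat g)\le\KL(p_0\|\hat p_0)+\KL(p_T\|\varphi_T)-\KL(p_T\|\hat p_T)
\le\KL(p_0\|\hat p_0)+\frac{\E\|X_0\|^2}{2T}.
\]
The last step uses convexity of $\KL$. The second moment is uniformly bounded when $\gamma>1$ or the tails are exponential. Now apply~\eqref{eq:dens}. \qed

\subsubsection{Proof of Proposition~\ref{prop:imp}}

All derivatives of the polynomial envelope $w$ are square integrable. So for small $c>0$, the density
\begin{equation}\label{eq:bg}
p_\circ=(1-c)p_*+c\,w/\|w\|_1
\end{equation}
satisfies Assumptions~\ref{asm:poly} and~\ref{asm:sob}, even with $C_2$ and $L$ multiplied by $3/4$. Take $p_0=p_\circ$, and write $Y=\hat Y_{T-t_0}$.

Given the data, Gr\"onwall's lemma bounds $\|Y\|$ by a finite multiple of $1+\|\hat Y_0\|+\sup_{t\le T}\|W_t\|$. Thus $\E e^{a\|Y\|^2}<\infty$ for some $a>0$. For $q>1$, a finite $D_q$ would, by~\eqref{eq:rare}, force $p_\circ$ to have Gaussian tails, which it does not. For $q=1$, the Donsker--Varadhan inequality gives $a\E\|X_0\|^2\le D_1+\log\E e^{a\|Y\|^2}$. The left side is infinite when $\gamma\le1$. \qed

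\subsubsection{Proof of Theorem~\ref{thm:score}}

We use a form of the relative de Bruijn identity~\cite{verdu}, with a proof that needs no moments. The argument in Step~4 above, applied to $p_0$, shows that $X_{T-t}$ solves the reverse equation with drift $s_{T-t}$ for $t<T$. Fix the data and set $\Xi_t=\log(p_{T-t}/\hat p_{T-t})(X_{T-t})$. Both densities solve the heat equation, so It\^o's formula gives
\[
\rmd\Xi_t=\tfrac12\|(s_{T-t}-\hat s_{T-t})(X_{T-t})\|^2\,\rmd t+\rmd(\text{local martingale}).
\]
By~\eqref{eq:dens}, $\Xi_t$ is bounded above by a constant depending on $n$. Stop the process when it leaves a large ball, take expectations, and let the radius grow. Monotone convergence and the reverse Fatou lemma give, for $0<t_0<T$,
\[
\frac12\int_{t_0}^T\!\int\|s_t-\hat s_t\|^2p_t\,\rmd x\,\rmd t
\le\KL(p_{t_0}\|\hat p_{t_0})-\KL(p_T\|\hat p_T)\le\KL(p_0\|\hat p_0).
\]
Let $t_0\downarrow0$, average over the data, and use~\eqref{eq:dens}. \qed

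\subsection{Proof of Section 4}

\subsubsection{Proof of Lemma~\ref{lem:spike}}

Smooth functions $h_i$ with disjoint supports satisfy
\begin{equation}\label{eq:disj}
\Bigl|\sum_ih_i\Bigr|_{\R^d}^2\le2\sum_i|h_i|_{\R^d}^2,
\end{equation}
because at most two of them contribute at any pair $(x,y)$. By scaling, $|\psi_Q|_{\R^d}^2\asymp|Q|^{-r}$. Thus \eqref{eq:adm}, with $c_*$ small, puts every $p^\theta$ in the class.

Give $\theta$ the uniform prior. Both losses have nonnegative integrands, so we may bound the contribution of each block and add. Fix $i$ and all coordinates of $\theta$ other than $\theta_i$. The event that block $i$ contains no observation has probability $(1-1/n)^n\ge1/4$. The law of the sample restricted to this event does not depend on $\theta_i$.

On this event, fix $x\in Q_{i,l}$, and write $g=\hat g(x)$, $y=\psi_{Q_{i,l}}(x)/n$, $K=K_i$ and $\bar q=\max(q,1)$. The integrand of $D_q$ at $x$, averaged over $\theta_i$, is
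\[
\frac1K\,gF_q(y/g)+\Bigl(1-\frac1K\Bigr)\frac gq\ \gtrsim\ yK^{-1/\bar q}.
\]
Indeed, the second term suffices if $g\ge yK^{-1/\bar q}/2$. Otherwise the first term does, since $F_q(u)\gtrsim u^{\bar q}$ for $u\ge2$. Integrating over the $K$ cubes gives a contribution $\gtrsim K^{1-1/\bar q}/n$.

For total variation, use instead $|y-g|/K+(1-1/K)g\ge y/K$. \qed

\subsubsection{Proof of Theorems~\ref{thm:lowpoly} and~\ref{thm:lowexp}}

For all sufficiently small $z>0$, the set $\{w\ge z\|\psi\|_\infty\}$ contains a cube of volume $\asymp V(z)$ at distance at least $1$ from the support of $p_*$. When $nzV(z)$ is large, this cube has room for $\asymp nzV(z)$ cubes of volume $1/(nz)$.

\medskip\noindent\textbf{Orders $q<q_c$.}
Take $\lambda$ as in~\eqref{eq:bal}, and let $z_i=\lambda$, $K_i=2$ and $M=\lfloor cn\eps_n\rfloor$. Choose the two cubes of each block to be adjacent along the first axis. For small $c$, the blocks fit by~\eqref{eq:bal}, and $M(n\lambda)^r\le cn^2$. Lemma~\ref{lem:spike} gives the lower bound $\eps_n$, both for $D_q$ and for total variation.

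\medskip\noindent\textbf{Orders $q>q_c$.}
Take $z_i=cA$ and $M=\lceil n^2(nA)^{-r}\rceil$. Since $n^2(nA)^{-r}=n^{(2-r)_+}\ge1$, we have $M\le n/2$, and \eqref{eq:adm} holds for small $c$. There is room for
\[
K_i\asymp nAV(A)/M\gtrsim(A/\lambda_0)^{r+\kappa}\to\infty
\]
cubes per block. By Lemma~\ref{lem:spike} and~\eqref{eq:super}, the risk is $\gtrsim(M/n)^{1/q}(AV(A))^{1-1/q}\asymp\eps_{n,q}$.

\medskip\noindent\textbf{The order $q=q_c$ under polynomial decay.}
In the cube $[2^l,2^{l+1})^d$, use the height $z_l=c2^{-l(d+\gamma+1)}$. Keep the indices $l$ with
\[
\lambda_0^{2/3}A^{1/3}\le z_l\le\lambda_0^{1/3}A^{2/3}.
\]
There are $\ell\asymp\log n$ of them. In the $l$th cube, place $M_l=\lfloor c_*n^2(nz_l)^{-r}/\ell\rfloor$ blocks of $K_l\asymp nz_l^\kappa/M_l$ cubes each. Since $A/\lambda_0$ is a positive power of $n$, both $M_l$ and $K_l$ tend to infinity uniformly in $l$. Also $\sum_lM_l\lesssim n\eps_n=o(n)$, and \eqref{eq:adm} holds.

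Because $\kappa(q_c-1)=r$, each $l$ contributes
\[
\frac{M_l}nK_l^{1-1/q}\asymp\bigl(n^{1-r}z_l^{\kappa(q-1)-r}/\ell\bigr)^{1/q}=\eps_n\ell^{-1/q}
\]
to the bound in Lemma~\ref{lem:spike}. The total is $\asymp\eps_n(\log n)^{1-1/q_c}$.

\medskip\noindent\textbf{Total variation.}
Polynomial tails with $\gamma<\gamma_c$ were covered above. For $\gamma=\gamma_c$, start from $p_\circ\asymp w$ in~\eqref{eq:bg}. Use the cubes $I_k$ with $w_k>n^{-a}$, where $a>0$ is small, and their subdivisions into $n_k$ cubes from Section~\ref{sec:est}. On each small cube, add $\pm\alpha_k$ times a rescaled copy of a fixed smooth, compactly supported function with integral zero and supremum norm one. Take $\alpha_k=c(w_kn_k/n)^{1/2}$.

For small $a$, we have $\alpha_k=o(w_k)$ uniformly, so positivity and the tail bound are preserved. By~\eqref{eq:disj}, the squared seminorm of the perturbation is $\lesssim\sum_k\alpha_k^2n_k^{r-1}\lesssim c^2$. Two densities that differ in one sign have $\chi^2$ divergence $\lesssim\alpha_k^2/(w_kn_k)=c^2/n$. For small $c$, their $n$-fold products are therefore within total variation $1/2$.

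Apply the two-point bound on each small cube and sum, as in Assouad's lemma~\cite[Chapter~2]{tsy}. The risk is $\gtrsim\sum_k\alpha_k$. The chosen indices carry a fixed fraction of the sum $\Theta\asymp\log n$, so this is $\asymp\delta_n$ by~\eqref{eq:Theta}.

For $\gamma>\gamma_c$ or exponential tails, apply the same argument to $p_*$ on one fixed cube where $p_*$ is bounded below. With $\asymp n^{1/r}$ subcubes and amplitude $cn^{(1-r)/(2r)}$, it gives the classical bound $n^{-\beta/(2\beta+d)}$.

\medskip\noindent\textbf{Cumulative score error.}
Return to the family used for $q<q_c$. Its cubes have side $h=(n\lambda)^{-1/d}$, which is polynomially small in $n$. Fix $t\in[h^2,2h^2]$, a block $\mathcal B$, and the coordinates of $\theta$ for all other blocks. Let $p'_t,p''_t$ be the two resulting smoothed densities, and $s'_t,s''_t$ their scores.

On $\mathcal B$, we have $p'_t\asymp p''_t\asymp\lambda$. The lower bound comes from the bump in $\mathcal B$. For the upper bound, the sum of all bumps is $\lesssim\lambda$ pointwise, and $p_*$ contributes at most $\sup_{\|x\|\ge1}\varphi_t(x)=o(\lambda)$.

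Rescale $\mathcal B$ to $(0,2)\times(0,1)^{d-1}$. Then $(p'_t-p''_t)/\lambda$ becomes
\[
\Upsilon_\sigma=(\psi-\psi(\cdot-\mathbf e_1))*\varphi_\sigma,\qquad \sigma=t/h^2\in[1,2],
\]
where $\mathbf e_1$ is the first basis vector. This function is real analytic, not identically zero, and odd under $x_1\mapsto2-x_1$. Its positive and negative parts therefore have $L^2$ norms on the rescaled block that are bounded below, uniformly in $\sigma$ by continuity.

The function $\log(p'_t/p''_t)$ has the sign of $\Upsilon_\sigma$ and magnitude $\gtrsim|\Upsilon_\sigma|$. So its squared $L^2(\mathcal B)$ distance from every constant is $\gtrsim h^d$. Poincar\'e's inequality gives $\int_{\mathcal B}\|s'_t-s''_t\|^2\gtrsim h^{d-2}$. Hence every vector field $s$ satisfies
\[
\int_{\mathcal B}\|s-s'_t\|^2p'_t+\int_{\mathcal B}\|s-s''_t\|^2p''_t\gtrsim\lambda h^{d-2}=\frac1{nh^2}.
\]
As in Lemma~\ref{lem:spike}, apply this on the event that $\mathcal B$ contains no observation, and average over $\theta$. Summing over the $M$ blocks and integrating over $t\in[h^2,2h^2]$ gives a Bayes risk $\gtrsim M/n\asymp\eps_n$. \qed

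\end{document}
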